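# An Exponential Gap between Smoothing Newton and Feasible Conic Path-Following on a Class of Convex QCQPs with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of solving the convex quadratically constrained quadratic program obtained by discretizing a semi-infinite program over finitely many intervals on a uniform grid of $m$ points. Suppose that the semi-infinite program has $C^3$ data and a regular solution (nondegenerate active indices, linear independence, strict complementarity and second-order sufficiency). Then, on all sufficiently fine grids, a smoothing Newton-type algorithm with an arbitrary starting point finds a feasible $\varepsilon$-optimal point after solving $O(\log(m/\varepsilon))$ linear systems. Suppose further that the objective is linear, the active indices are end points, and an explicit integral is nonzero. Then following the central path of the standard second-order cone reformulation by feasible line segments, inside a Euclidean or a sufficiently narrow maximum-norm neighborhood, takes $\Omega(\sqrt{m/\log m})$ steps. The constants depend on the problem but not on the grid.

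**Keywords:** smoothing Newton method, second-order cone reformulation, semi-infinite programming, iteration complexity

**Mathematics Subject Classification:** 90C34, 90C51, 90C33, 65K10

## 1. Introduction

We consider the convex quadratically constrained quadratic program (QCQP)

$$
\min f_0(x)\quad\text{s.t.}\quad f_i(x):=f(x,y_i)\le 0,\quad i=1,\dots,m, \tag{1.1}
$$

where $x\in\Re^n$,

$$
f_0(x)=\tfrac12x^TP^0x+(a^0)^Tx,\qquad f(x,y)=\tfrac12x^TP(y)x+a(y)^Tx+b(y),
$$

and $y_1<\dots<y_m$ is a uniform grid on a finite union $Y$ of intervals. Thus (1.1) discretizes the semi-infinite program

$$
\min f_0(x)\quad\text{s.t.}\quad f(x,y)\le0\quad\forall y\in Y. \tag{1.2}
$$

We keep (1.2) fixed and let $m$ grow. Problems of this kind are the subproblems of second-order methods for semi-infinite min-max problems [13].

The usual approach is to write (1.1) as a second-order cone program (SOCP) [8]. An interior point method (IPM) then needs $O(\sqrt m\log(1/\varepsilon))$ iterations [9, 11]. Fine discretizations have long been used to study the dependence of IPMs on $m$ in linear programming. Powell [14] showed that Karmarkar's algorithm can take order $m$ iterations on a discretized circle. Todd [17] examined which methods have semi-infinite limits. Tunçel and Todd [18] suggested that smoothness may matter more than size, and proved such bounds for some semi-infinite subclasses. Sonnevend, Stoer and Zhao [16] lowered the exponent $1/2$ to $3/8$ or $1/4$ for special classes.

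Changing the barrier also helps [7]. For fixed $n$, the reweighted barrier of Song and Zhang [15] gives about $\log m\cdot\log(1/\varepsilon)$ iterations without regularity of the solution. It is defined through an auxiliary optimization problem at each point.

Smoothing Newton-type methods can be applied to (1.1) directly. Huang, Sun and Zhao [6] did so through the normal equation, and argued that the SOCP approach may be impractical when $m$ is very large. On discretized semi-infinite problems with $1000\le m\le2000$, their method took between 17 and 20 iterations. Their analysis is for fixed $m$. The polynomial bounds that we know for related methods, due to Dai, Diao, Liu and Zhang [2] for smoothing and to Permenter [12] for log-domain Newton methods, again contain the factor $\sqrt m$.

In this paper we ask whether the direct approach is provably faster than the conic one on such problems. Both follow the same curve in $x$, so no difference is evident in advance. We prove two results.

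- If (1.2) has smooth data and a regular solution (Assumptions 2.1 and 2.2), then on fine grids a full-step Newton method for the smoothed normal map of [6] solves (1.1) in $O(\log m+\log(1/\varepsilon))$ iterations. It uses one linear system per iteration and no reweighting (Theorem 4.1).
- If, in addition, $f_0$ is linear, the active indices are end points, and a certain integral is nonzero (Assumption 5.1), then feasible conic path-following in the neighborhoods of Section 5.1 needs $\Omega(\sqrt{m/\log m})$ line segments. When the Hessian of the Lagrangian is positive definite, arcs of any fixed degree still need a positive power of $m$ (Theorem 5.1).

The gap occurs already with two variables, and also for the quadratic model of a test problem in [6]. Its cause is that the many inactive constraints push the path a distance of order $1/\log m$ along an active quadric, while the slack of that quadric is only of order $1/(m\log m)$. A conic method has to stay in this thin curved layer. The smoothing method linearizes the quadric and need not stay inside it.

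The lower bound does not cover one-sided wide neighborhoods, infeasible or self-dual methods, or reweighted barriers. Counting segments in a neighborhood is a known technique [1], and so is bending the central path with inactive constraints [4]. Our Newton analysis is affine covariant in the sense of [3]. Its new ingredient is a norm in which the estimates hold uniformly in the mesh and the smoothing parameter.

Section 2 contains the assumptions and the reformulation. Section 3 states the algorithm and describes its path. Sections 4 and 5 prove the upper and lower bounds, and Section 6 gives examples. The technical lemmas are proved in the Appendix.

## 2. Preliminaries

Let $Y$ consist of finitely many disjoint closed intervals of length one. Each carries the grid of mesh $h$ that contains its end points, where $1/h$ is an integer. Put $P^i:=P(y_i)$ and $g(x,y):=\nabla_xf(x,y)$. The next two assumptions are in force in all that follows.

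**Assumption 2.1.**

(i) $P^0$ and all $P(y)$ are symmetric positive semidefinite, and $P,a,b$ are of class $C^3$ on $Y$.

(ii) There is $\tilde x$ with $f(\tilde x,y)<0$ for all $y\in Y$.

(iii) Problem (1.2) has a unique solution $x^*$.

Write $s^*(y):=-f(x^*,y)$ and $g^*(y):=g(x^*,y)$.

**Assumption 2.2.** The function $s^*$ has finitely many zeros $\bar y_1,\dots,\bar y_q$, and the following hold.

(i) If $\bar y_l$ is an end point, then $(s^*)'(\bar y_l)\ne0$. If it is an interior point, then $(s^*)''(\bar y_l)>0$.

(ii) The vectors $g^*(\bar y_l)$ are linearly independent, and $\nabla f_0(x^*)+\sum_l\bar t_lg^*(\bar y_l)=0$ with all $\bar t_l>0$.

(iii) Let $M^*:=P^0+\sum_l\bar t_lP(\bar y_l)$. If $M^*\xi=0$, $g^*(\bar y_l)^T\xi=0$ for all $l$, and $(g^*)'(\bar y_l)^T\xi=0$ for all interior $\bar y_l$, then $\xi=0$.

These are the standard regularity conditions of the reduction approach [5]. Part (iii) is the second-order sufficient condition for the reduced problem.

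With $f(x):=(f_1(x),\dots,f_m(x))^T$, the optimality conditions of (1.1) are equivalent to the normal equation

$$
\nabla f_0(x)+f'(x)^T\lambda_+=0,\qquad -f(x)+\lambda-\lambda_+=0 .
$$

As in [6], replace $\lambda_+$ by the vector $\Phi(\mu,\lambda)$ with components $\frac12(\lambda_i+\sqrt{\lambda_i^2+4\mu^2})$. For $w=(x,\lambda)$, this gives

$$
G(\mu,w):=\begin{pmatrix}\nabla f_0(x)+f'(x)^T\Phi(\mu,\lambda)\\ -f(x)+\lambda-\Phi(\mu,\lambda)\end{pmatrix}.
$$

We do not use the regularization and penalty terms of [6].

Following [6, Section 5.3], let $t:=\Phi(\mu,\lambda)$ and $s:=t-\lambda$. For $\mu>0$,

$$
t,s>0,\qquad t_is_i=\mu^2,\qquad t_i+s_i=\sqrt{\lambda_i^2+4\mu^2},\qquad \frac{\partial\ln t_i}{\partial\lambda_i}=\frac1{t_i+s_i}. \tag{2.1}
$$

For $z=(x,t,s)$ with $t,s>0$, put $g_i:=g(x,y_i)$, $M:=P^0+\sum_it_iP^i$, and

$$
F(z):=\begin{pmatrix}\nabla f_0(x)+\sum_it_ig_i\\ f(x)+s\\ t\circ s\end{pmatrix},\qquad
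E(\xi):=\Big(\xi^TM\xi+\sum_i\frac{t_i}{s_i}(g_i^T\xi)^2\Big)^{1/2}.
$$

Here $\circ$ is the componentwise product. The map $F$ is quadratic, so $F''$ is a constant bilinear map.

**Proposition 2.1.** *(i) For each bounded set $X\subset\Re^n$ there is $c>0$ such that, for all small $h$, all $x\in X$ and all $\xi$,*

$$
\xi^TP^0\xi+h\sum_i\big[\xi^TP^i\xi+(g_i^T\xi)^2\big]\ge c\|\xi\|^2 .
$$

*(ii) For all small $h$, the form $E^2$ is positive definite and $F'(z)$ is nonsingular whenever $t,s>0$, and $G'_w(\mu,w)$ is nonsingular whenever $\mu>0$.*

*Proof.* If (i) fails, a limit along some sequence $h\to0$ gives a unit vector $\xi$ with $P^0\xi=0$, and with $P(y)\xi=0$ and $a(y)^T\xi=0$ on $Y$. This contradicts Assumption 2.2(iii).

If $E(\xi)=0$, then $P^0\xi=0$, $P^i\xi=0$ and $a(y_i)^T\xi=0$ for all $i$. So $\xi=0$ by (i) with $X=\{0\}$. Eliminating all variables but $x$ from $F'(z)$ or $G'_w(\mu,w)$ leaves the matrix of $E^2$. □

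We use the following conventions. The symbols $C$ and $c$ denote positive constants that may change from line to line. They may depend on (1.2) and on the starting point $x^0$, but not on $h$ or on the parameters $\tau,\omega,\delta,\varepsilon$ below. The notations $O(\cdot)$ and $\Theta(\cdot)$ refer to one-sided and two-sided bounds with such constants. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $h$ is always sufficiently small. We write

$$
\nu:=\mu^2=h\tau .
$$

Since $1<mh\le C$, the duality gap $m\nu$ is $\Theta(\tau)$.

## 3. Algorithm and its smoothing path

For a parameter $\delta>0$, define

$$
\kappa(\tau):=\tau\quad\text{if }\tau\ln m>\delta,\qquad \kappa(\tau):=1\quad\text{otherwise}.
$$

**Algorithm 3.1.** *(A Full-Step Smoothing Newton-Type Algorithm)*

**Step 0.** Choose $x^0\in\Re^n$, $\varepsilon\in(0,1)$, and $\delta\in(0,\frac12]$ with $1/\delta$ an integer. Set $\tau_0:=\omega_0:=1$, $\mu_0:=\sqrt h$, $w^0:=(x^0,(h-1)\mathbf 1)$, $r:=G(\mu_0,w^0)$ and $k:=0$.

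**Step 1.** If $2m\mu_k^2\le\min\{\varepsilon,h\}$, stop and return $x^k$.

**Step 2.** Set $\tau_{k+1}:=(1-\delta\kappa(\tau_k))\tau_k$, $\mu_{k+1}:=\sqrt{h\tau_{k+1}}$ and $\omega_{k+1}:=\max\{0,\omega_k-\delta\}$.

**Step 3.** Compute $\Delta w^k$ from

$$
G(\mu_k,w^k)+G'_\mu(\mu_k,w^k)\frac{\mu_{k+1}^2-\mu_k^2}{2\mu_k}+G'_w(\mu_k,w^k)\Delta w^k=\omega_{k+1}r. \tag{3.1}
$$

**Step 4.** Set $w^{k+1}:=w^k+\Delta w^k$, increase $k$ by one, and return to Step 1.

Equation (3.1) linearizes in $\mu^2$ rather than in $\mu$, as suggested by the correction terms (3.3)–(3.4) of [6]. The line search of [6] is replaced by a prescribed schedule, and our results concern this variant.

Let $r^x:=\nabla f_0(x^0)+h\sum_ig(x^0,y_i)$ be the first block of $r$. In the variables $z$, the equation $G(\mu,w)=\omega r$ reads

$$
F(z)=\big(\omega r^x,\ \omega(f(x^0)+\mathbf 1),\ \nu\mathbf 1\big),\qquad t,s>0. \tag{3.2}
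$$

**Lemma 3.1.** *For $(\tau,\omega)\in(0,1]\times[0,1]$, system (3.2) has a unique solution $z(\tau,\omega)=(x,t,s)$. It is continuous in $(\tau,\omega)$ and satisfies $\|x\|+\sum_it_i\le C$. If $\omega=0$, then $f_0(x)$ exceeds the optimal value of (1.1) by at most $m\nu$.*

*Proof.* See Appendix I. □

Fix $\varepsilon_0>0$ so small that the sets $Y_l:=\{y\in Y:|y-\bar y_l|\le\varepsilon_0\}$ are disjoint intervals containing no end point of $Y$ other than possibly $\bar y_l$. We also require that the derivative in Assumption 2.2(i) has no zero on $Y_l$.

Let $U_l:=\{i:y_i\in Y_l\}$, and let $U_0$ contain the remaining indices. Let $\mathcal E$ be the union of the sets $U_l$ for which $\bar y_l$ is an end point. At a path point, let $j(l)$ minimize $s_i$ over $U_l$, and put

$$
\sigma_l:=s_{j(l)},\qquad d_i:=|y_i-y_{j(l)}|\ \ (i\in U_l,\ l\ge1),\qquad d_i:=1\ \ (i\in U_0).
$$

For $\xi\in\Re^n$, write

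$$
\ell_i:=g_i^T\xi,\qquad A_l:=\ell_{j(l)},\qquad B_l:=g'_y(x,y_{j(l)})^T\xi .
$$

**Lemma 3.2.** *For each sufficiently small $\bar\tau\in(0,\frac14)$, we have $s_i=\Theta(1)$ for all $i$ when $\tau\ge\bar\tau$, with constants depending on $\bar\tau$. When $\tau<\bar\tau$ and $\omega=0$, the following hold with constants independent of $\bar\tau$.*

*(i) $s_i=\Theta(1)$ on $U_0$. For $l\ge1$, $\sum_{i\in U_l}t_i=\Theta(1)$ and $|y_{j(l)}-\bar y_l|\le\varepsilon_0/2$. There are vectors $\pi^l=O(1)$ with $g_{j(l)}^T\pi^l=1$ and $g_{j(l')}^T\pi^l=0$ for $l'\ne l$. Moreover,*

$$
\|\xi\|\le C\Big(\sqrt{\xi^TM\xi}+\sum_l|A_l|+\sum_{\bar y_l\ \rm interior}|B_l|\Big)\quad\forall\xi. \tag{3.3}
$$

*(ii) If $\bar y_l$ is an end point, then $y_{j(l)}=\bar y_l$, $s_i=\Theta(\sigma_l+d_i)$ on $U_l$, and $\sigma_l\le C\max\{\nu,\tau^3\}$. There is $c_0>0$ such that $t_{j(l)}\ge c$ whenever $\tau\ln m\le c_0$.*

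*(iii) If $\bar y_l$ is interior, then $\sigma_l=\Theta(\nu+\tau^2)$ and $s_i\le C(\sigma_l+d_i^2)$ on $U_l$. Also, $s_i\ge c(\sigma_l+d_i^2)$ if $d_i\ne h$ or $\tau\ge h$.*

*Proof.* See Appendix II. □

## 4. Logarithmic complexity under regularity

### 4.1. An energy estimate

Let $\eta:=\max\{\tau,\sqrt\nu\}$. The next lemma fixes $\bar\tau$, and we take $h<\bar\tau$ from then on.

**Lemma 4.1.** *If $\bar\tau$ is small enough, then at $z(\tau,0)$ with $\tau<\bar\tau$, every $\xi\in\Re^n$ satisfies*

$$
\tau\|\xi\|+\sum_l|A_l|\le C\eta E(\xi),\qquad \Big|\sum_it_i\ell_i\Big|\le C\eta E(\xi).
$$

*Proof.* See Appendix III. □

The Cauchy–Schwarz inequality would give only $\sqrt{m\nu}$ in place of $C\eta$ in the second estimate. The gain uses a cancellation between the two sides of each interior active index.

### 4.2. Bounds for the Newton system

Let $z=z(\tau,\omega)$ and $\kappa=\kappa(\tau)$. Write an increment of $z$ as $\zeta=(\xi,t\circ u,s\circ v)$, so that $u$ and $v$ are relative increments. If $\tau\ge h$, define

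$$
N(v):=\max\Big\{\|v\|_\infty,\ \sqrt{h/\tau}\,\|v\|,\ \frac1\kappa\sum_{i\in\mathcal E}t_i|v_i|\Big\},\qquad
\|\zeta\|_z:=\max\Big\{\frac{\|\xi\|}\tau,\ \|u\|_\infty,\ N(v)\Big\}.
$$

If $\tau<h$, define

$$
N(v):=\|v\|,\qquad \|\zeta\|_z:=\max\Big\{\sqrt{\xi^TM\xi/\nu},\ \|u\|_\infty,\ N(v)\Big\}.
$$

In the second case $\|\cdot\|_z$ may be only a seminorm, which suffices. In both cases $N$ is monotone in each $|v_i|$, and

$$
\|v\|_\infty\le N(v),\qquad N(u\circ v)\le\|u\|_\infty N(v).
$$

**Lemma 4.2.** *Let $\delta\le c_0$, and let $\omega=0$ or $\tau\ge\frac14$.*

*(i) $\|F'(z)^{-1}(0,0,\kappa\nu\mathbf 1)\|_z\le C$. If $\tau\ge\frac14$, then also $\|F'(z)^{-1}(r^x,f(x^0)+\mathbf 1,0)\|_z\le C$.*

*(ii) If $\zeta=(\xi,t\circ u,s\circ v)$ solves $F'(z)\zeta=F''[\zeta^1,\zeta^2]$, then*

$$
\|\zeta\|_z+N(u)\le C\|\zeta^1\|_z\|\zeta^2\|_z .
$$

*If $\tau<h$, the same bound holds for $E(\xi)/\sqrt\nu$.*

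*Proof.* See Appendix IV. □

### 4.3. The iteration bound

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $x^0\in\Re^n$. There are $h_0,\delta_0>0$, depending only on (1.2) and $x^0$, with the following property. For $h\le h_0$, $\delta\le\delta_0$ and $\varepsilon\in(0,1)$, Algorithm 3.1 stops after at most*

$$
\delta^{-2}\ln m+\delta^{-1}\ln(2m/\varepsilon)+1 \tag{4.1}
$$

*iterations. It returns a strictly feasible point of (1.1) whose objective value is within $\varepsilon$ of the optimal value.*

*Proof.* While $\tau_k\ln m>\delta$, we have $1/\tau_{k+1}\ge1/\tau_k+\delta$. Afterwards $\tau_{k+1}=(1-\delta)\tau_k$. The algorithm has stopped once $\tau_k\le\varepsilon/(2m)$, which gives (4.1). Also, $\omega_k>0$ implies $k<1/\delta$ and $\tau_k\ge(1-\delta)^{1/\delta}\ge\frac14$. Hence Lemma 4.2 applies at every $\hat z^k:=z(\tau_k,\omega_k)$.

Let $\|\cdot\|_k:=\|\cdot\|_{\hat z^k}$, and let $z^k=(x^k,t^k,s^k)$ correspond to $(\mu_k,w^k)$. We show by induction that

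$$
\|z^k-\hat z^k\|_k\le\delta. \tag{4.2}
$$

This holds for $k=0$, because $z^0=(x^0,h\mathbf 1,\mathbf 1)=\hat z^0$.

*Motion of the path.* Let $(\tau,\omega)$ run along the segment from $(\tau_k,\omega_k)$ to $(\tau_{k+1},\omega_{k+1})$, and put $\zeta:=z(\tau,\omega)-\hat z^k$. Then $F'(\hat z^k)\zeta+\frac12F''[\zeta,\zeta]$ equals the change in the right-hand side of (3.2). By Lemma 4.2,

$$
\|\zeta\|_k\le C\delta+C\|\zeta\|_k^2 .
$$

Since $\zeta$ starts at zero and varies continuously, $\|\hat z^{k+1}-\hat z^k\|_k\le2C\delta$ for small $\delta$.

In particular, each $t_i$ and $s_i$ changes by a factor in $[\frac12,2]$. Moreover, $\tau_{k+1}\ge\tau_k/2$ and $\kappa(\tau_{k+1})\ge\kappa(\tau_k)/2$. Therefore $\|\cdot\|_{k+1}\le C\|\cdot\|_k$. This includes the step with $\tau_k\ge h>\tau_{k+1}$, where $\tau_k$ and $\mu_{k+1}$ are both $\Theta(h)$ and $\|M\|\le C$. With (4.2), we obtain

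$$
\|\zeta^-\|_{k+1}\le C\delta,\qquad \zeta^-:=z^k-\hat z^{k+1}.
$$

*The Newton step.* Put

$$
\Delta t:=\Phi'_\lambda\Delta\lambda^k+\Phi'_\mu\frac{\mu_{k+1}^2-\mu_k^2}{2\mu_k},\qquad \Delta s:=\Delta t-\Delta\lambda^k .
$$

Differentiating $t_is_i=\mu^2$ gives $s^k\circ\Delta t+t^k\circ\Delta s=(\mu_{k+1}^2-\mu_k^2)\mathbf 1$. Together with (3.1), this says that $z^+:=z^k+(\Delta x^k,\Delta t,\Delta s)$ is the Newton iterate for the equation $F(z)=F(\hat z^{k+1})$.

Write $\hat z^{k+1}=(x,t,s)$ and $\zeta^+:=z^+-\hat z^{k+1}=(\xi,t\circ u,s\circ v)$. As $F$ is quadratic,

$$
F'(\hat z^{k+1})\zeta^+=F''\big[\zeta^-,\tfrac12\zeta^--\zeta^+\big].
$$

Lemma 4.2(ii) gives $\|\zeta^+\|_{k+1}+N(u)\le C\delta(\delta+\|\zeta^+\|_{k+1})$. For small $\delta$, it follows that

$$
\|\zeta^+\|_{k+1}+N(u)\le C\delta^2,\qquad\text{and}\qquad E(\xi)\le C\delta^2\mu_{k+1}\ \text{ if }\tau_{k+1}<h. \tag{4.3}
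$$

*Return to the normal map.* Let $\epsilon_i:=|u_i|+|v_i|$, which is at most $\frac12$. We have

$$
|\lambda_i^{k+1}-(t_i-s_i)|=|t_iu_i-s_iv_i|\le\epsilon_i(t_i+s_i).
$$

The function $\lambda\mapsto(\lambda^2+4\mu_{k+1}^2)^{1/2}$ is 1-Lipschitz. Hence it is at least $(t_i+s_i)/2$ between $t_i-s_i$ and $\lambda_i^{k+1}$. By (2.1),

$$
|\ln(t_i^{k+1}/t_i)|=|\ln(s_i^{k+1}/s_i)|\le2\epsilon_i .
$$

The relative errors of $t_i^{k+1}$ and $s_i^{k+1}$ are thus at most $4\epsilon_i$. By (4.3) and the monotonicity of $N$, we get $\|z^{k+1}-\hat z^{k+1}\|_{k+1}\le C\delta^2\le\delta$. This proves (4.2).

*The output.* At termination $\tau<h$. By (4.3), the output is $x+\xi$, where $x$ lies on the path with $\omega=0$ and $E(\xi)\le\sqrt\nu/2$. Then

$$
f_i(x+\xi)=-s_i+\ell_i+\tfrac12\xi^TP^i\xi\le s_i\big(-1+\tfrac12+\tfrac18\big)<0,
$$

$$
f_0(x+\xi)-f_0(x)=-\sum_it_i\ell_i+\tfrac12\xi^TP^0\xi\le\sqrt{m\nu}\,E(\xi)+\tfrac12E(\xi)^2\le m\nu .
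$$

By Lemma 3.1, the objective error is at most $2m\nu\le\varepsilon$. □

**Remark 4.1.** (i) The number $\delta_0$ need not be known. Run the algorithm with $\delta=\frac12,\frac14,\dots$. Accept the first output that is strictly feasible and at which the self-concordant function $f_0/\nu-\sum_i\ln(-f_i)$ has Newton decrement at most $\frac14$. By the standard estimates in [10, Section 4.1], this test implies $E(\xi)\le\sqrt\nu/2$, and it is passed when $E(\xi)\le\sqrt\nu/10$. Summing (4.1) over the runs still gives $O(\log(m/\varepsilon))$.

(ii) The proof also works with $z^{k+1}:=z^+$, which is the primal-dual Newton iteration with slack variables. The feature that matters is that $f(x)+s=0$ is only linearized.

## 5. A lower bound for the second-order cone reformulation

### 5.1. Assumptions

**Assumption 5.1.** The objective is linear, that is, $P^0=0$. All $\bar y_l$ are end points. There is $\xi^*$ with $g^*(\bar y_l)^T\xi^*=0$ for all $l$ and

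$$
I_1:=\int_Y\frac{g^*(y)^T\xi^*}{s^*(y)}\,dy\ne0 .
$$

By Assumption 2.2(i), this integrand is bounded and $(s^*)^{-1/2}$ is integrable. So we may define

$$
I_2:=\int_Y\Big[\Big(\frac{g^*(y)^T\xi^*}{s^*(y)}\Big)^2+\frac{(\xi^*)^TP(y)\xi^*}{s^*(y)}\Big]^{1/2}dy,\qquad \beta^*:=\frac{|I_1|}{I_2}\in(0,1].
$$

For $\tau>0$ and a strictly feasible point $x$ of (1.1), we now put $s_i:=-f_i(x)$, $t_i:=\nu/s_i$, and

$$
|\xi|_i:=\big[(g_i^T\xi/s_i)^2+\xi^TP^i\xi/s_i\big]^{1/2}.
$$

This is the Hessian seminorm of $-\ln(-f_i)$ at $x$.

**Definition 5.1.** Let $0<\beta\le\bar\beta<1$. The set $\mathcal N(\beta,\bar\beta)$ consists of the pairs $(\tau,x)$ as above for which there are numbers $\beta_i\in[0,\bar\beta]$, at most $\sqrt m$ of them larger than $\beta$, such that

$$
\Big|\xi^T\Big(a^0+\sum_it_ig_i\Big)\Big|\le\nu\sum_i\beta_i|\xi|_i\quad\forall\xi\in\Re^n. \tag{5.1}
$$

To relate this to the SOCP, write $P^i=L_i^TL_i$ and $\alpha_i(x):=-a(y_i)^Tx-b(y_i)$. The standard reformulation requires

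$$
X_i(x):=\big(\alpha_i(x)+\tfrac12,\ \alpha_i(x)-\tfrac12,\ L_ix\big)
$$

to lie in a second-order cone. The Lorentz form of this vector is $\det X_i(x)=-2f_i(x)$. Any other affine representation in which $\det X_i$ is a positive constant multiple of $-f_i$ serves equally well.

Let $\Psi:=-\ln\det$, and let $Z_1,\dots,Z_m$ be dual feasible, so that $a^0=\sum_i(X_i')^TZ_i$. The usual centrality measure of block $i$ is the dual local norm, at $X_i(x)$, of $Z_i/\nu+\nabla\Psi(X_i(x))$; see [9]. Call it $\beta_i$. Since $\Psi(X_i(x))$ and $-\ln(-f_i(x))$ differ by a constant,

$$
\xi^T\Big(a^0+\sum_it_ig_i\Big)=\sum_i\big(Z_i+\nu\nabla\Psi(X_i(x))\big)^TX_i'\xi ,
$$

and the local norm of $X_i'\xi$ is $|\xi|_i$. Thus (5.1) holds.

Consequently, $\mathcal N(\beta,\bar\beta)$ contains the projection of the maximum-norm neighborhood $\max_i\beta_i\le\beta$. For $m\ge\beta^{-4}$, it also contains the projection of the Euclidean neighborhood $\sum_i\beta_i^2\le\bar\beta^2$. In particular, every Euclidean radius below one is covered, however small $\beta$ is.

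### 5.2. Location of the neighborhood

In the rest of this section, constants may also depend on $\xi^*$, $\beta$ and $\bar\beta$.

**Lemma 5.1.** *Let Assumptions 2.1, 2.2 and 5.1 hold, and let $\beta<\beta^*$. There is $c_1>0$ such that, with $\hat\tau:=c_1/\ln m$ and $m$ large, every $(\tau,x)\in\mathcal N(\beta,\bar\beta)$ with $\tau\le\hat\tau$ satisfies*

*(i) $\|x-x^*\|\le C\sqrt\tau$;*

*(ii) $|f(x,\bar y_l)|\le Ch\tau$ for all $l$;*

*(iii) $\|x-x^*\|\ge c\hat\tau$ if $\tau=\hat\tau$.*

*Proof.* See Appendix V. □

### 5.3. The number of steps

**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and 5.1 hold. Let $0<\beta\le\bar\beta<1$ and $\beta<\beta^*$. There are $c_1,c_2,c_3>0$ such that the following holds for all large $m$. Consider a continuous curve in $\mathcal N(\beta,\bar\beta)$ that starts with $\tau\ge c_1/\ln m$ and ends with $\tau\le c_2/\ln^2m$.*

*(i) If its $x$-component consists of $K$ line segments, then $K\ge c_3\sqrt{m/\ln m}$.*

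*(ii) If $M^*$ is positive definite and its $x$-component consists of $K$ polynomial arcs of degree at most $p$, then $K\ge c_3\,m^{1/(2p)}/(p\ln m)$.*

*Proof.* Keep only the part of the curve after the last time at which $\tau=\hat\tau$. If $c_2$ is small, Lemma 5.1(i) and (iii) show that its first and last points $x$ are at distance at least $c\hat\tau$. Along this part, $x$ is close to $x^*$ and

$$
|f(x,\bar y_l)|\le C\hat\nu\quad\text{for all }l,\qquad \hat\nu:=h\hat\tau. \tag{5.2}
$$

(i) Let $x+\theta\xi$, $0\le\theta\le1$, be one of the segments. By (5.2), the quadratic polynomial $\theta\mapsto f(x+\theta\xi,\bar y_l)$ is $O(\hat\nu)$ on $[0,1]$, and hence so are its coefficients:

$$
\xi^TP(\bar y_l)\xi\le C\hat\nu,\qquad |g(x,\bar y_l)^T\xi|\le C\hat\nu .
$$

For $x$ near $x^*$, Assumption 2.2(iii) gives

$$
\|\xi\|\le C\Big(\sqrt{\xi^TM^*\xi}+\sum_l|g(x,\bar y_l)^T\xi|\Big). \tag{5.3}
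$$

So $\|\xi\|\le C\sqrt{\hat\nu}$. Therefore $K\ge c\hat\tau/\sqrt{\hat\nu}=c\sqrt{\hat\tau/h}$, as claimed.

(ii) Parametrize an arc as $x(\theta)$, $|\theta|\le1$, and extend it polynomially to $\Re$. The polynomial $Q(\theta):=\sum_l\bar t_lf(x(\theta),\bar y_l)$ has degree at most $2p$ and is $O(\hat\nu)$ on $[-1,1]$. By Chebyshev's extremal inequality,

$$
|Q(\theta)|\le C\hat\nu(2|\theta|)^{2p}\quad\text{for }|\theta|\ge1 .
$$

Let $R:=\frac12\hat\nu^{-1/(2p)}$, and suppose first that $R\ge2$. Then $|Q|\le C$ on $[-R,R]$. The quadratic $\sum_l\bar t_lf(\cdot,\bar y_l)$ has the positive definite Hessian $M^*$, so $\|x(\theta)\|\le C$ on $[-R,R]$. Bernstein's inequality then gives $\|x'(\theta)\|\le Cp/\sqrt{R^2-1}$ on $[-1,1]$. Thus

$$
\|x(1)-x(-1)\|\le Cp\,\hat\nu^{1/(2p)} .
$$

If $R<2$, this bound follows from Lemma 5.1(i). Hence $K\ge c\hat\tau/(p\,\hat\nu^{1/(2p)})$, which proves (ii). □

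Short-step IPMs cross this range of $\tau$ in $O(\sqrt m\log\log m)$ iterations, so the exponent $\frac12$ in (i) cannot be raised.

## 6. Examples

Both theorems apply to the following problems. On each of them, for an accuracy such as $\varepsilon=m^{-2}$, Algorithm 3.1 needs $O(\log m)$ linear systems, while the conic methods of Theorem 5.1(i) need $\Omega(\sqrt{m/\log m})$ steps.

**Example 6.1.** For $\gamma>0$, consider

$$
\min\ -x_1\quad\text{s.t.}\quad\tfrac12(x_1^2+x_2^2-1)+\gamma y(x_2-2)\le0,\quad y\in[0,1].
$$

The feasible set is the unit disk and $x^*=(1,0)$. We have $s^*(y)=2\gamma y$, $g^*(y)=(1,\gamma y)$ and $\bar t_1=1$, and $M^*$ is the identity. For $\xi^*=(0,1)$,

$$
I_1=\tfrac12,\qquad I_2\le\tfrac12+\sqrt{2/\gamma}.
$$

So all the assumptions hold, including that of Theorem 5.1(ii). Since $\beta^*\to1$ as $\gamma\to\infty$, every maximum-norm radius below one is covered by a suitable $\gamma$.

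**Example 6.2.** Take Example 6.9 of [6] and replace its two families of functions by their second-order Taylor polynomials in $x$ at the origin. Up to additive constants, this gives the problem of minimizing $x_3+x_4$ subject to

$$
\begin{aligned}
y^2+(1-y)x_1+(1-e^y)x_2+\tfrac12(5x_1^2+6x_1x_2+5x_2^2)&\le x_3,&& y\in[0,1],\\
-(y-1)^2-2y(x_1+x_2)+x_1^2+x_1x_2+x_2^2&\le x_4,&& y\in[-1,0].
\end{aligned}
$$

The two intervals are regarded as disjoint. Let $(x_1^*,x_2^*):=\frac{e-1}{33}(-4,7)$.

At this point the first left-hand side is strictly convex in $y$ and is larger at $y=1$ than at $y=0$. The second has a positive $y$-derivative on $[-1,0]$. So the unique maximizers are $y=1$ and $y=0$, respectively, and the derivatives there are nonzero. The two corresponding gradients in $(x_1,x_2)$ sum to zero. Hence this point gives the solution, with $\bar t_1=\bar t_2=1$. The remaining parts of Assumptions 2.1 and 2.2 follow from strong convexity in $(x_1,x_2)$ and the presence of the variables $x_3,x_4$.

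For $\xi^*=(1,-1,e-1,0)$, the function $g^*(y)^T\xi^*$ vanishes on the second interval. On the first it equals $e^y-y+1-e$, which is zero at $y=1$ and negative elsewhere. Thus $I_1<0$, and Assumption 5.1 holds.

## Appendix

### Appendix I

*Proof of Lemma 3.1.* Put

$$
\varphi(x):=f_0(x)-\omega(r^x)^Tx,\qquad S(x,y):=\omega(f(x^0,y)+1)-f(x,y).
$$

System (3.2) says that $s_i=S(x,y_i)$, $t_i=\nu/s_i$, and $x$ minimizes $\varphi-\nu\sum_i\ln S(\cdot,y_i)$. By convexity, the point $x^\omega:=\omega x^0+(1-\omega)\tilde x$ satisfies $S(x^\omega,y)\ge c$ on $Y$. Choose $C_0$, independent of $h$ and $\omega$, with

$$
\varphi(x^\omega)+mh\le C_0,\qquad \omega(f(x^0,y)+1)\le C_0\ \text{ on }Y .
$$

We claim that $L:=\{x:\varphi(x)\le C_0,\ f_i(x)\le C_0\ \forall i\}$ is bounded uniformly in $\omega$ and in small $h$. Otherwise there are sequences along which $h\to0$, $\omega$ converges, $x\in L$, $\|x\|\to\infty$ and $x/\|x\|\to d$.

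Dividing the inequalities by $\|x\|^2$ gives $P^0d=0$ and $P(y)d=0$ on $Y$. Dropping the quadratic terms and dividing by $\|x\|$ gives $a(y)^Td\le0$ on $Y$ and, for the limiting $\omega$,

$$
(1-\omega)(a^0)^Td\le\omega\int_Ya(y)^Td\,dy\le0 .
$$

The point $x^*+d$ is feasible for (1.2), so $(a^0)^Td>0$ by uniqueness. Hence $\omega=1$ and $a(y)^Td\equiv0$. Then $x^*-d$ is feasible and better than $x^*$, a contradiction.

A convex program with a strictly feasible point and a nonempty bounded solution set has a logarithmic barrier minimizer for every $\nu>0$ [19]. By the claim, this applies here. Uniqueness and continuity follow from Proposition 2.1(ii) and the implicit function theorem.

Since $x$ minimizes the Lagrangian with multipliers $t$,

$$
\varphi(x)-m\nu\le\varphi(x')-\sum_it_iS(x',y_i)\quad\forall x'.
$$

The choice $x'=x^\omega$ gives $\varphi(x)+c\sum_it_i\le C_0$. Thus $x\in L$, and both bounds follow. For $\omega=0$, a solution $x'$ of (1.1) gives the last assertion. □

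### Appendix II

*Proof of Lemma 3.2.* Let $s(y):=S(x,y)$. By Lemma 3.1, this function is bounded in $C^3$.

Suppose $\tau\ge\bar\tau$, and let $\sigma:=\min_is_i$. Then

$$
\frac C{\bar\tau}\ge\frac1\tau\sum_it_i=h\sum_i\frac1{s_i}\ge\int_0^{1/2}\frac{dy}{\sigma+Cy}.
$$

The integral diverges as $\sigma\to0$, so $\sigma$ is bounded away from zero.

(i) Let $\omega=0$ and $(\tau,h)\to0$. By Lemma 3.1, every limit point of $x$ solves (1.2). Hence $x\to x^*$, and $s\to s^*$ in $C^3$.

The measures with mass $t_i$ at $y_i$ are bounded. Any weak limit $\Lambda$ satisfies

$$
\int s^*\,d\Lambda=0,\qquad \nabla f_0(x^*)+\int g^*\,d\Lambda=0 .
$$

By Assumption 2.2(ii), $\Lambda$ consists of the masses $\bar t_l$ at $\bar y_l$. Therefore $\sum_{U_l}t_i\to\bar t_l$ and $M\to M^*$. Uniform convergence of $s$ gives $y_{j(l)}\to\bar y_l$. Part (i) now follows from Assumption 2.2 by continuity.

(ii) On $Y_l$, the function $s$ increases away from $\bar y_l$ with slope $\Theta(1)$. This gives the first two assertions. Summing $t_i=\nu/s_i$ over $U_l$, we obtain

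$$
c\le\frac\nu{\sigma_l}+C\tau\min\{\ln(1+1/\sigma_l),\ \ln m\}.
$$

So either $\sigma_l\le C\nu$, or $\sigma_l\le(e^{c/\tau}-1)^{-1}\le C\tau^3$. If $\tau\ln m$ is small enough, the same inequality gives $t_{j(l)}=\nu/\sigma_l\ge c/2$.

(iii) Write $j=j(l)$. The second differences of $s_i$ on $U_l$ are $\Theta(h^2)$. The two numbers $s_{j\pm1}-s_j$ are nonnegative, and their sum is such a second difference. Hence

$$
ck(k-1)h^2\le s_{j\pm k}-\sigma_l\le Ck^2h^2 .
$$

This proves the bounds on $s_i$, except for the lower bound when $d_i=h$. Summation gives

$$
\frac\nu{\sigma_l}+\frac\tau{\sqrt{\sigma_l+h^2}}=\Theta\Big(\sum_{U_l}t_i\Big)=\Theta(1).
$$

One of the two terms is bounded below, so $\sigma_l\le C(\nu+\tau^2)$. Both are bounded above, so $\sigma_l\ge c\nu$ and $\sigma_l+h^2\ge c\tau^2$.

If $h^2\le c\tau^2/2$, then $\sigma_l\ge c\tau^2/2$. Otherwise $\tau^2\le C\nu\le C\sigma_l$. In both cases $\sigma_l=\Theta(\nu+\tau^2)$. For $\tau\ge h$ we get $\sigma_l\ge ch^2$, which settles the case $d_i=h$. □

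### Appendix III

*Proof of Lemma 4.1.* Write $E=E(\xi)$ and $D:=\max\{\tau,h\}$. Then $\eta^2=\tau D$ and $\nu\sum_i\ell_i^2/s_i^2\le E^2$.

Let $\bar y_l$ be interior, $j=j(l)$ and $K:=\lceil D/h\rceil$. For $|k|\le K$,

$$
s_{j+k}\le CD^2,\qquad \ell_{j+k}=A_l+B_lkh+O(D^2\|\xi\|).
$$

Also, $\sum_{|k|\le K}(A_l+B_lkh)^2\ge cK(A_l^2+D^2B_l^2)$ and $\nu K\ge\tau D$. Therefore

$$
A_l^2+D^2B_l^2\le C\frac{D^3}\tau E^2+CD^4\|\xi\|^2. \tag{7.1}
$$

In particular, $|B_l|\le C(\eta/\tau)E+CD\|\xi\|$.

We next show that, for every $l$,

$$
|A_l|\le C\eta E+C\eta^2\|\xi\|. \tag{7.2}
$$

If $\tau<h$, then $\sigma_l\le C\nu$, so $|A_l|\le\sigma_lE/\sqrt\nu\le C\eta E$. If $\tau\ge h$ and $\bar y_l$ is interior, (7.2) follows from (7.1).

If $\bar y_l$ is an end point, at least $\max\{1,\sigma_l/h\}$ indices in $U_l$ have $d_i\le\sigma_l$. For these, $s_i\le C\sigma_l$ and $|A_l|\le|\ell_i|+C\sigma_l\|\xi\|$. Hence

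$$
|A_l|\le C\min\Big\{\frac{\sigma_l}{\sqrt\nu},\sqrt{\frac{\sigma_l}\tau}\Big\}E+C\sigma_l\|\xi\|,
$$

and (7.2) follows from $\sigma_l\le C\max\{\nu,\tau^3\}$.

Inserting these bounds in (3.3) gives $\|\xi\|\le C(\eta/\tau)E+CD\|\xi\|$. For small $\bar\tau$ and $h$, the last term can be absorbed. Thus $\tau\|\xi\|\le C\eta E$, and then $|A_l|\le C\eta E$ by (7.2). This is the first estimate.

For the second, write

$$
\sum_it_i\ell_i=\sum_lA_l\sum_{U_l}t_i+\sum_{U_0}t_i\ell_i+\sum_l\sum_{U_l}t_i(\ell_i-A_l).
$$

The first sum on the right is $O(\eta E)$. In the other two, every term with $i\in U_0\cup\mathcal E$ is $O(\nu\|\xi\|)$. These terms add up to $O(\tau\|\xi\|)=O(\eta E)$.

It remains to treat an interior $\bar y_l$. The indices $j\pm1$ contribute $O(\eta E)$, because $t_i|\ell_i|\le\sqrt\nu E$ and $t_i\le C$. For $d_i\ge2h$,

$$
t_i(\ell_i-A_l)=B_lt_i(y_i-y_j)+O(\nu\|\xi\|),\qquad |B_l|\le C\|\xi\| .
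$$

So it suffices to show that $\sum t_i(y_i-y_j)=O(\tau)$, the sum being over these indices.

An index whose mirror image in $j$ is not in $U_l$ has $d_i\ge\varepsilon_0/2$, and hence $t_i\le C\nu$. The other indices form pairs $j\pm k$ with $k\ge2$. Since $j$ is a discrete minimizer, $|s'(y_j)|\le Ch$. By Taylor's formula,

$$
|s_{j+k}-s_{j-k}|\le C(kh^2+k^3h^3).
$$

Consequently,

$$
kh\,|t_{j+k}-t_{j-k}|=\nu kh\,\frac{|s_{j+k}-s_{j-k}|}{s_{j+k}s_{j-k}}\le C\Big(\frac\tau{k^2}+\nu\Big).
$$

The sum over $k$ is $O(\tau)$. □

### Appendix IV

*Proof of Lemma 4.2.* With $\zeta=(\xi,t\circ u,s\circ v)$, every system in the lemma has the form

$$
M\xi+\sum_it_iu_ig_i=\hat b,\qquad \ell_i+s_iv_i=\psi_i,\qquad u_i+v_i=\rho_i+\vartheta. \tag{7.3}
$$

In part (ii) we may assume $\|\zeta^1\|_z,\|\zeta^2\|_z\le1$ by scaling, and

$$
\hat b=\sum_it_iP^i(u_i^1\xi^2+u_i^2\xi^1),\quad \psi_i=(\xi^1)^TP^i\xi^2,\quad \rho=u^1\circ v^2+u^2\circ v^1,\quad\vartheta=0,
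$$

where the superscripts label the two increments. In both parts, $N(\rho)\le C$ and $|\vartheta|\le\kappa$, where $\tau\le\kappa\le1$. The other data satisfy the following bounds.

- If $\tau\ge h$, then $\|\hat b\|\le C\tau$, and $\psi_i=\psi(y_i)$ for a function with $|\psi|+|\psi'|\le C\tau^2$.
- If $\tau<h$, the Cauchy–Schwarz inequality gives $|\hat b^T\xi|\le C\sqrt{\nu\,\xi^TM\xi}$ and $\sum_i|\psi_i|/s_i=\nu^{-1}\sum_it_i|\psi_i|\le C$.

We bound $\xi$ and $N(v)$. The required bounds on $u$ then follow from the last equation of (7.3). Eliminating $u$ and $v$ gives

$$
E(\xi)^2=\hat b^T\xi-\sum_it_i\ell_i\Big(\rho_i-\frac{\psi_i}{s_i}\Big)-\vartheta\sum_it_i\ell_i. \tag{7.4}
$$

The middle term is at most $\sqrt\nu E(\xi)\,\|(\rho_i-\psi_i/s_i)_i\|$ in absolute value.

*Case 1: $\tau\ge\bar\tau$.* Here $s_i=\Theta(1)$ and $t_i=\Theta(h)$. The right-hand side of (7.4) is $O(\|\xi\|)$, and the left-hand side is at least $c\|\xi\|^2$ by Proposition 2.1(i). So $\|\xi\|\le C$ and $N(v)\le C\|v\|_\infty\le C$.

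*Case 2: $\tau<h$.* Here $\eta=\sqrt\nu$. By (7.4) and Lemma 4.1, $E(\xi)\le C\sqrt\nu$. The second equation of (7.3) then gives $\|v\|\le C$.

*Case 3: $h\le\tau<\bar\tau$.* Here $\eta=\tau$. By Lemma 3.2,

$$
s_i\ge c\,d_i(\tau+d_i)\ \text{ for all }i,\qquad s_i\ge c(\tau+d_i)^2\ \text{ for }i\notin\mathcal E. \tag{7.5}
$$

We first remove $\psi$. Let

$$
\tilde\xi:=\sum_l\psi_{j(l)}\pi^l=O(\tau^2),\qquad \tilde v_i:=(\psi_i-g_i^T\tilde\xi)/s_i .
$$

The numerator of $\tilde v_i$ vanishes at every $j(l)$ and is $O(\tau^2d_i)$. By (7.5), $\|\tilde v\|_\infty\le C\tau$, so $N(\tilde v)\le C$. Replacing $(\xi,v,\hat b,\rho)$ by $(\xi-\tilde\xi,\ v-\tilde v,\ \hat b-M\tilde\xi,\ \rho-\tilde v)$, we may assume $\psi=0$. Then $v_i=-\ell_i/s_i$.

Since $\sqrt\nu\|\rho\|\le\tau N(\rho)$, equation (7.4) and Lemma 4.1 give $E(\xi)\le C\tau$. Hence

$$
\|\xi\|\le C\tau,\qquad |A_l|\le C\tau^2,\qquad \sqrt{h/\tau}\,\|v\|\le C .
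$$

So $|\ell_i|\le C\tau(\tau+d_i)$, and (7.5) gives $|v_i|\le C$ for $i\notin\mathcal E$.

Now let $\bar y_l$ be an end point. The inner product of the first equation of (7.3) with $\pi^l$ gives

$$
\sum_it_i(\rho_i-v_i)\,g_i^T\pi^l=O(\kappa).
$$

Here $g_i^T\pi^l$ is $1+O(d_i)$ on $U_l$ and $O(d_i)$ elsewhere. By (7.5) and $\tau\ge h$,

$$
\sum_it_i^2d_i^2\le C\nu^2\sum_i(\tau+d_i)^{-2}\le\frac{C\nu^2}{h\tau}=C\nu .
$$

Thus $\sum_it_id_i|\rho_i-v_i|\le C\sqrt\nu\,\|\rho-v\|\le C\tau$. Since also $\sum_{U_l}t_i|\rho_i|\le C\kappa$, we obtain $\sum_{U_l}t_iv_i=O(\kappa)$.

On $U_l$ we have $d_i\le Cs_i$, and therefore $v_i=-A_l/s_i+O(\tau)$. It follows that

$$
|A_l|\sum_{U_l}\frac{t_i}{s_i}\le C\kappa,\qquad \sum_{U_l}t_i|v_i|\le C\kappa .
$$

Finally, the indices with $d_i\le\sigma_l$ give

$$
\sigma_l\sum_{U_l}\frac{t_i}{s_i}\ge c\,\frac\nu{\sigma_l}\max\Big\{1,\frac{\sigma_l}h\Big\}=c\max\{t_{j(l)},\tau\}\ge c\kappa .
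$$

The last inequality holds because either $\kappa=\tau$, or $\tau\ln m\le\delta\le c_0$ and Lemma 3.2(ii) applies. So $|A_l|\le C\sigma_l$, and $|v_i|\le C$ on $U_l$. This proves $N(v)\le C$. □

### Appendix V

*Proof of Lemma 5.1.* Put $\Delta:=x-x^*$. In this proof, $j(l)$ is the grid index of the end point $\bar y_l$, and $d_i:=\min_l|y_i-\bar y_l|$.

(i) Expanding the Lagrangian of (1.2) at $x^*$ gives

$$
f_0(x)-f_0(x^*)=\tfrac12\Delta^TM^*\Delta+\sum_l\bar t_ls_{j(l)}\ge0. \tag{7.6}
$$

Let $x'$ be feasible for (1.1), and put $\xi:=x'-x$ and $\chi_i:=g_i^T\xi/s_i$. Then

$$
\chi_i+\frac{\xi^TP^i\xi}{2s_i}=1+\frac{f_i(x')}{s_i}\le1 .
$$

Hence $|\xi|_i^2\le(1-\chi_i)^2+1$, and so $|\xi|_i\le2-\chi_i$. By (5.1),

$$
f_0(x)-f_0(x')\le\nu\sum_i\big[\chi_i+\bar\beta(2-\chi_i)\big]\le2m\nu+(1-\bar\beta)\sum_it_if_i(x').
$$

With $x'=\tilde x$ and (7.6), this gives $\sum_it_i\le C$. With $x'=x^*$, it shows that both terms in (7.6) are $O(\tau)$. Then

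$$
g^*(\bar y_l)^T\Delta=-s_{j(l)}-\tfrac12\Delta^TP(\bar y_l)\Delta=O(\tau),
$$

and (5.3) at $x^*$ gives $\|\Delta\|\le C\sqrt\tau$.

For large $m$, the point $x$ is therefore close to $x^*$. Since $s_{j(l)}>0$, Assumption 2.2(i) yields

$$
s_i\ge c\,d_i\quad\text{for all }i. \tag{7.7}
$$

(ii) Choose $\pi^l=O(1)$ with $g_{j(l)}^T\pi^l=1$ and $g_{j(l')}^T\pi^l=0$ for $l'\ne l$. Then $(a^0)^T\pi^l=-\bar t_l+O(\|\Delta\|)$. By (7.7) and the Cauchy–Schwarz inequality,

$$
\sum_{d_i>0}t_i\le C\tau\ln m,\qquad \nu\sum_is_i^{-1/2}=\sum_i\sqrt{\nu t_i}\le C\sqrt\tau .
$$

Taking $\xi=\pi^l$ in (5.1), we obtain

$$
\tfrac12\bar t_l\le2\sum_it_i|g_i^T\pi^l|+C\nu\sum_is_i^{-1/2}\le2t_{j(l)}+C\tau\ln m+C\sqrt\tau .
$$

For small $c_1$ and large $m$, this gives $t_{j(l)}\ge c$, that is, $s_{j(l)}\le C\nu$.

(iii) Let $\tau=\hat\tau$, and put

$$
\ell_i^*:=g^*(y_i)^T\xi^*,\qquad n_i:=\big[(\ell_i^*/s_i)^2+(\xi^*)^TP^i\xi^*/s_i\big]^{1/2}.
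$$

We have $(a^0)^T\xi^*=0$ and $g_i^T\xi^*=\ell_i^*+O(\|\Delta\|)$. Taking $\xi=\xi^*$ in (5.1), using $\sum_it_i\le C$, and dividing by $\hat\tau$ gives

$$
\Big|h\sum_i\frac{\ell_i^*}{s_i}\Big|\le h\sum_i\beta_in_i+\frac{C\|\Delta\|}{\hat\tau}. \tag{7.8}
$$

Since $|\ell_i^*|\le Cd_i$, (7.7) gives $|\ell_i^*|/s_i\le C$ and $n_i\le C(1+s_i^{-1/2})$. At most $\sqrt m+q$ indices have $\beta_i>\beta$ or $d_i=0$. By the Cauchy–Schwarz inequality and $\sum_i1/s_i\le C/\nu$, their contribution to $h\sum_i\beta_in_i$ is at most

$$
Ch\sqrt m+C\big(h\sqrt m/\hat\tau\big)^{1/2},
$$

which tends to zero as $m\to\infty$.

For $d_i>0$ we have $n_i\le Cd_i^{-1/2}$. So, for any fixed $\theta\in(0,1)$, the indices with $0<d_i\le\theta$ contribute $O(\sqrt\theta)$ to the two sums in (7.8). On the rest of the grid, $s_i-s^*(y_i)\to0$ uniformly, by (i). Therefore

$$
h\sum_i\frac{\ell_i^*}{s_i}\to I_1,\qquad h\sum_{d_i>0}n_i\to I_2,
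$$

uniformly over the points $x$ under consideration. Now (7.8) gives

$$
C\|\Delta\|/\hat\tau\ge|I_1|-\beta I_2-o(1).
$$

Since $\beta<\beta^*$, the right-hand side is bounded away from zero for large $m$. □
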